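# When closedness conditions force interior point conditions: smooth convex constraints in Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems on a Banach space with a constraint $g(x)\le b$, where $g$ is a continuously differentiable convex map into $L^r(\mu)$, $1<r<\infty$, and $\mu$ is $\sigma$-finite. Suppose first that $\mu$ is nonatomic and $g$ is nowhere affine. We prove that the closedness condition characterizing stable strong duality holds for all feasible right-hand sides near a feasible $\bar b$ if and only if $\bar b$ satisfies Robinson's interior point condition. For nonatomic $\mu$ and general $g$, it holds for all feasible right-hand sides if and only if the constraints split into an affine part with Hoffman's error bound and a part satisfying a relative interior point condition. For arbitrary $\sigma$-finite $\mu$, we characterize the same property by the multiplier rule, by a local error bound uniform in $b$, and by a condition on $g'$.

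**Keywords.** Stable strong duality, Lagrange dual, Fenchel-Lagrange dual, constraint qualifications, error bounds

## 1 Introduction

Two families of regularity conditions are used to obtain strong duality in infinite dimensional convex optimization. The older one consists of interior point conditions, such as those of Slater and Robinson [15]. They often fail for pointwise constraints in Lebesgue spaces, where the ordering cone has empty interior. The newer one consists of closedness conditions on epigraphs of conjugate functions. Boţ, Grad and Wanka [4] and Jeyakumar, Song, Dinh and Lee [11] showed that such a condition is equivalent to stable strong duality, that is, strong duality under every linear perturbation of the objective. Related characterizations are given in [5] and [9].

Closedness conditions are weaker than interior point conditions, but the equivalences just mentioned do not say which additional problems they cover. We address this question for constraints $g(x)\le b$, where $g$ is a continuously differentiable convex map from a Banach space into $L^r(\mu)$, $1<r<\infty$. We require that the condition survive changes of $b$.

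For nonatomic $\mu$ and nowhere affine $g$, no additional problem is covered. If the closedness condition holds for all feasible $b$ near $\bar b$, then $\bar b$ is an interior point of the set of feasible right-hand sides (Theorem 4). Without the assumption on $g$, every positive linear dependence among the gradients of the active constraints must come from constraints that are locally affine (Theorem 3). This gives a converse, for nonatomic $\mu$ and all right-hand sides, to the classical principle that only the non-affine constraints need a Slater point [17, Theorem 28.2] (Theorem 5).

If atoms are allowed, nonlinear degenerate systems can have stable strong duality for all feasible $b$. Theorem 1 characterizes this property for every $\sigma$-finite $\mu$. It shows in particular that the existence of multipliers at solutions, for all data, already gives strong duality for problems that have no solution.

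The closest earlier result known to us is that of Li [12]. For finitely many differentiable convex inequalities in $\mathbb R^n$ and a fixed right-hand side, it identifies Abadie's condition with a local error bound. Without differentiability this fails, by an example of Bauschke, Borwein and Tseng [2]. The constant $\kappa$ used below is modelled on the formula of Peña, Vera and Zuluaga [13] for Hoffman's constant [10]; see [6] for semi-infinite systems. Our condition on $g'$ is a global relative of the constant positive linear dependence condition of Qi and Wei [14]. Ernst and Théra [8] proved that an interior point condition is necessary in a different sense, for sums of convex functions. Among the methods, the slope criterion for error bounds (see [1]) and the gliding hump technique are standard.

Section 2 fixes the setting, and Section 3 contains auxiliary results on the linearized constraints. Section 4 treats Lagrange and Fenchel-Lagrange duality for arbitrary measures, and Section 5 treats nonatomic ones. After the conclusions, an appendix shows that Theorem 1 fails for constraints with values in $C[0,1]$.

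## 2 Preliminaries

Let $X$ be a real Banach space, $(\Omega,\Sigma,\mu)$ a nontrivial $\sigma$-finite measure space, $1<r<\infty$ and $1/r+1/q=1$. Put $Y=L^r(\mu)$ and $Y^*=L^q(\mu)$, with positive cones $C$ and $C^*$. A change of density preserves norms, order and supports, so we assume $\mu(\Omega)=1$.

Subsets of $\Omega$ are measurable and are identified modulo null sets. We write $1_E$ for the characteristic function of $E$, and $Y(E)$, $C(E)$, $C^*(E)$ for the elements of $Y$, $C$, $C^*$ that vanish off $E$. Balls $B(x,\delta)$ are open, and $N_D(x)$ is the normal cone of a convex set $D$.

Unless stated otherwise, $g:X\to Y$ is $C$-convex and continuously Fréchet differentiable. Thus
$$g(z)\ge g(x)+g'(x)(z-x)\qquad\forall x,z\in X. \tag{1}$$
Let $D(b)=\{x:g(x)\le b\}$. We call $b$ *feasible* if $D(b)\ne\emptyset$, that is, if $b\in g(X)+C$. For feasible $b$, consider the closedness condition

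$(CC_b)\qquad \bigcup_{\lambda\in C^*}\operatorname{epi}\big(\langle\lambda,g(\cdot)-b\rangle^*\big)$ is weak* closed.

By [4, Theorem 5], it is equivalent to stable strong duality:
$$\sup_{x\in D(b)}\langle p,x\rangle=\min_{\lambda\in C^*}\sup_{x\in X}\{\langle p,x\rangle-\langle\lambda,g(x)-b\rangle\}\qquad\forall p\in X^*. \tag{2}$$

**Definition 1.** Let $x\in D(b)$. The *multiplier rule holds at* $(x,b)$ if every $p\in N_{D(b)}(x)$ equals $g'(x)^*\lambda$ for some $\lambda\in C^*$ with $\langle\lambda,g(x)-b\rangle=0$. The point $x$ is *regular* for $g$ if the rule holds at $(x,b)$ for every $b\ge g(x)$.

By (2), $(CC_b)$ implies the multiplier rule at $(x,b)$ for every $x\in D(b)$.

For a bounded linear operator $A:X\to Y$ we use the following notions.

- $Z=\{\nu\in C^*:A^*\nu=0\}$.
- A set is *balanced* if it is the support of an element of $Z$.
- A set is *independent* if it contains no nonnull balanced set, and *dependent* otherwise.
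- $\lambda\in C^*$ is *irreducible* if no nonzero $\nu\in Z$ satisfies $\nu\le\lambda$.
- $P(E)=A^*(C^*(E))$ and $X_E=\{x:Ax=0\text{ on }E\}$.
- $\kappa(A,E)=\inf\{K\ge0:\|\lambda\|\le K\|A^*\lambda\|\ \ \forall\lambda\in C^*(E)\}$.
- $\kappa(A)=\sup\{\kappa(A,E):E\text{ independent}\}$.

Countable unions of balanced sets are balanced, so every set has a largest balanced subset. A set on which some $Ax$ is strictly negative is independent. For $K>0$ we have
$$\kappa(A,E)\le K,\quad\|A'-A\|\le 1/(2K)\quad\Longrightarrow\quad\kappa(A',E)\le2K. \tag{3}$$

We use Ekeland's principle [7] and four known facts (see [3], [15], [16], [18]).

**(F1)** If a bounded linear operator maps a closed convex cone of a Banach space onto a Banach space, then there is $K$ such that each $p$ has a preimage in the cone of norm at most $K\|p\|$.

**(F2)** Let $h$ be a continuously differentiable map from a Banach space into $Y(E)$, with $\kappa(h'(\bar x),E)<\infty$. This is the dual form of Robinson's condition. Then there is $c$ such that, for all small $y\in Y(E)$, some $x$ satisfies $h(x)\le h(\bar x)+y$ and $\|x-\bar x\|\le c\|y\|$.

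**(F3)** Let $U\subseteq X$ be closed and convex, and let $1_Eb$ be interior to $1_Eg(U)+C(E)$ in $Y(E)$. Then for every $p\in X^*$,
$$\sup\{\langle p,x\rangle:x\in U,\ g(x)\le b\text{ on }E\}=\min_{\lambda\in C^*(E)}\sup_{x\in U}\{\langle p,x\rangle-\langle\lambda,g(x)-b\rangle\}.$$

**(F4)** (Brøndsted-Rockafellar) Let $D\subseteq X$ be nonempty, closed and convex, with $\sup_D p<\alpha$. For every $\varepsilon>0$ there are $z\in D$ and $p'\in N_D(z)$ with $\|p'-p\|<\varepsilon$ and $\langle p',z\rangle<\alpha$.

**Lemma 1.** *Let $A:X\to Y$ be bounded and linear.*

*(a) $E$ is independent if and only if $1_EA(X)+C(E)$ is dense in $Y(E)$.*

*(b) Every $\lambda\in C^*$ is the sum of an element of $Z$ and an irreducible element.*

*(c) If $\lambda$ is irreducible and $\kappa(A,E)\le K$ for all independent $E\subseteq\operatorname{supp}\lambda$, then $\kappa(A,\operatorname{supp}\lambda)\le K$.*

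**Proof.** Part (a) follows by separation. For (b), maximize $\int\nu\,d\mu$ over the weakly compact set $\{\nu\in Z:\nu\le\lambda\}$.

For (c), work in $L^1(\lambda\,d\mu)$. The constant $-1$ lies in the closure of $A(X)+L^1_+$. Otherwise separation would give $0\le\theta\le1$ with $0\neq\theta\lambda\in Z$. Hence there are $x_n$ with $\int\lambda(Ax_n+1)^+d\mu\to0$. The sets $E_n=\operatorname{supp}\lambda\cap\{Ax_n\le-1/2\}$ are independent, and $\mu(\operatorname{supp}\lambda\setminus E_n)\to0$. For $\lambda'\in C^*(\operatorname{supp}\lambda)$, pass to the limit in $\|\lambda'1_{E_n}\|\le K\|A^*(\lambda'1_{E_n})\|$. □

## 3 The linearized constraints

Throughout this section $A:X\to Y$ is bounded and linear and satisfies

$(M)\qquad$ if $b\in C$ and $\langle p,x\rangle\le0$ whenever $Ax\le b$, then $p\in P(\{b=0\})$.

If $\bar x$ is regular for $g$, then $A=g'(\bar x)$ satisfies $(M)$. Indeed, (1) gives $D(g(\bar x)+b)-\bar x\subseteq\{x:Ax\le b\}$. Our aim is to turn this qualitative property into the estimate $\kappa(A)<\infty$.

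**Lemma 2.** *(a) If $p_n\in P(E_n)$, $p_n\to p$ weak\* and $\mu(E_n\setminus E)\to0$, then $p\in P(E)$.*

*(b) If $T$ is balanced, then $P(T)=X_T^\perp$. There is $K_T>0$ such that every $p\in X_T^\perp$ equals $A^*\lambda$ for some $\lambda\in C^*(T)$ with $\|\lambda\|\le K_T\|p\|$. Consequently,*
$$\operatorname{dist}(x,X_T)\le K_T\|1_T(Ax)^+\|\qquad\forall x\in X. \tag{4}$$

**Proof.** (a) Write $p_n=A^*\lambda_n$ with $\lambda_n\in C^*(E_n)$. Passing to a subsequence, assume $\sum\mu(E_n\setminus E)<\infty$. Put $\varepsilon_n=1/(n(1+\|\lambda_n\|))$. Let $b=0$ on $E$, and let
$$b(\omega)=\inf\big(\{1\}\cup\{\varepsilon_n:\omega\in E_n\}\big)\quad\text{for }\omega\notin E.$$
The Borel-Cantelli lemma gives $\{b=0\}=E$, and $\langle\lambda_n,b\rangle\le1/n$. If $Ax\le b$, then $\langle p,x\rangle=\lim\langle\lambda_n,Ax\rangle\le0$. Now apply $(M)$.

(b) Since $T$ is balanced, $Ax\le0$ on $T$ forces $x\in X_T$. Thus $(M)$ with $b=1_{\Omega\setminus T}$ gives $X_T^\perp\subseteq P(T)$, and the reverse inclusion is clear. The constant comes from (F1). Taking the supremum of $\langle p,x\rangle$ over the unit ball of $X_T^\perp$ gives (4). □

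**Lemma 3.** *If the $E_n$ are independent and the $\lambda_n\in C^*(E_n)$ are unit vectors converging weakly to $0$, then $\|A^*\lambda_n\|\not\to0$. In particular, $\kappa(A,E)<\infty$ for every independent $E$, and these constants are uniformly bounded for $E$ of sufficiently small measure.*

**Proof.** Suppose $\|A^*\lambda_n\|\to0$. Since $\int\lambda_n\,d\mu\to0$, the independent sets $S_n=\{\lambda_n>1\}$ have measure tending to $0$, and
$$\|\lambda_n1_{\Omega\setminus S_n}\|^q\le\int\lambda_n\,d\mu\to0.$$
Rescaling $\lambda_n1_{S_n}$, we obtain for large $n$ vectors $u_n\in C^*(S_n)$ with $\|A^*u_n\|=1$ and $\|u_n\|\to\infty$.

For a set $G$ and $p\in X^*$, let
$$m(G,p)=\inf\{\|\lambda\|:\lambda\in C^*(G),\ A^*\lambda=p\}.$$
A finite infimum is attained, by weak compactness.

*Claim.* Let $G$ be independent, $p\in P(G)$, $\varepsilon>0$ and $k\in\mathbb N$. There are an independent $G'$ and $p'\in P(G')$ with $\mu(G'\setminus G)<\varepsilon$, $\|p'-p\|<\varepsilon$ and $m(G',p')>k$.

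Let $T_n$ be the largest balanced subset of $G\cup S_n$. We first show that $\mu(T_n\cap G)\to0$. Otherwise a subsequence of $1_{T_n\cap G}$ converges weakly to some nonzero $\theta\in C^*(G)$. By Lemma 2(b), $-A^*1_{T_n\cap G}\in P(T_n)$. Lemma 2(a) then gives $-A^*\theta\in P(G)$, which contradicts the independence of $G$.

The set $H=(G\setminus T_n)\cup S_n$ is independent, since its balanced subsets lie in $H\cap T_n\subseteq S_n$. Write $p=A^*\lambda_0$ with $\lambda_0\in C^*(G)$, and put
$$\lambda=\lambda_01_{G\setminus T_n}+(\varepsilon/3)u_n\in C^*(H).$$
Fix $n$ so large that $\mu(S_n)<\varepsilon$, $\|A^*\lambda-p\|<\varepsilon/2$ and $\|\lambda\|>k$.

By Lemma 1(a), there is $y\in Y(H)$ with $\|y\|<1$ and $\langle\lambda,y\rangle<-k$ such that $D=\{x:Ax\le y\text{ on }H\}$ is nonempty. Then $\sup_DA^*\lambda<-k$. By (F4), there are $z\in D$ and $p'\in N_D(z)$ with $\|p'-p\|<\varepsilon$ and $\langle p',z\rangle<-k$.

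Apply $(M)$ with $b=y-Az$ on $H$ and $b=1$ elsewhere. It gives $p'\in P(G')$, where $G'=\{b=0\}\subseteq H$. Every $\lambda'\in C^*(G')$ with $A^*\lambda'=p'$ satisfies
$$\langle\lambda',y\rangle=\langle\lambda',Az\rangle=\langle p',z\rangle<-k,$$
so $\|\lambda'\|>k$. This proves the claim.

By weak compactness, if $m(G,p)>k$ then there is $\delta>0$ such that $m(\tilde G,\tilde p)>k$ whenever $\mu(\tilde G\setminus G)\le\delta$ and $\|\tilde p-p\|\le\delta$. Start from $G_0=\emptyset$, $p_0=0$ and apply the claim repeatedly. We obtain $p_k\in P(G_k)$ with $m(G_k,p_k)>k$ and associated numbers $\delta_k$, for $k\ge1$. The successive values of $\varepsilon$ can be taken so small that
$$\sum_{j\ge k}\mu(G_{j+1}\setminus G_j)\le\delta_k,\qquad\sum_{j\ge k}\|p_{j+1}-p_j\|\le\delta_k\qquad\forall k\ge1.$$
Let $p=\lim p_k$ and $G=\bigcap_k\bigcup_{j\ge k}G_j$. Then $\mu(G\setminus G_k)\le\delta_k$ and $\|p-p_k\|\le\delta_k$ for all $k$, so $m(G,p)=\infty$. But $\mu(G_k\setminus G)\to0$, so Lemma 2(a) gives $p\in P(G)$. This contradiction proves the first assertion.

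If $E$ is independent, unit vectors $\lambda_n\in C^*(E)$ with $A^*\lambda_n\to0$ must converge weakly to $0$. So must unit vectors whose supports have measure tending to $0$. The remaining assertions follow. □

**Lemma 4.** *Every dependent set contains either a dependent finite union of atoms or dependent sets of arbitrarily small measure.*

**Proof.** Suppose that all nonnull balanced subsets of the dependent set $G$ have measure at least $\eta>0$. Choose decreasing nonnull balanced sets $T_n\subseteq G$ with
$$\mu(T_{n+1})<\inf\{\mu(T'):T'\subseteq T_n\text{ nonnull and balanced}\}+1/n.$$
Put $T=\bigcap T_n$, so that $\mu(T)\ge\eta$. By Lemma 2, $-A^*1_T$ belongs to each $P(T_n)$ and hence to $P(T)$. Thus $T$ is balanced. By construction, every nonzero element of $Z\cap C^*(T)$ has support $T$.

Let $V=\{v\in L^q(T):A^*v=0\}$. Suppose that $v\in V$ is nonnegative on a nonnull set $S\subseteq T$. We show that $v\ge0$.

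Fix $y\in C(T)$. By (4), the subspace $1_TA(X)$ is closed, and its elements below $y$ form a bounded, hence weakly compact, set. Therefore $-A^*1_S$ attains its maximum on $\{x:Ax\le y\text{ on }T\}$ at some $z$. Put $b=y-Az$ on $T$ and $b=1$ elsewhere. By $(M)$, there is $\lambda\in C^*(\{b=0\})$ with $\lambda+1_S\in Z$. This element has support $T$, so $b=0$ on $T\setminus S$. Hence
$$\langle v,y\rangle=\langle v,y-Az\rangle=\int_Svb\,d\mu\ge0.$$
As $y$ was arbitrary, $v\ge0$.

Thus every element of $V$ is nonnegative or nonpositive. Fix $\nu\in Z$ with support $T$. For $v\in V$, the closed sets $\{t:v\ge t\nu\}$ and $\{t:v\le t\nu\}$ cover $\mathbb R$, and neither is all of $\mathbb R$. They therefore meet, so $V=\mathbb R\nu$.

By Lemma 2(b), every $\lambda\in C^*(T)$ is dominated by an element of $V$, hence by a multiple of $\nu$. If $T$ were not a finite union of atoms, it would contain disjoint nonnull sets $B_n$ with $\|\nu1_{B_n}\|\le4^{-n}$. Then $\sum2^n\nu1_{B_n}$ would not be so dominated. □

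**Proposition 1.** *One has $\kappa(A)<\infty$. Moreover, if $\Omega_0$ is the largest balanced set, $\Omega_1=\Omega\setminus\Omega_0$ and $X_0=X_{\Omega_0}$, then*
$$\kappa(A|_{X_0},\Omega_1)<\infty. \tag{5}$$

**Proof.** *Step 1: proof of (5).* For $b\in C$,
$$\{x\in X_0:Ax\le b\}=\{x\in X:Ax\le1_{\Omega_1}b\}.$$
By the Hahn-Banach theorem, $A|_{X_0}$ therefore satisfies $(M)$. If $\lambda\in C^*(\Omega_1)$ and $A^*\lambda\in X_0^\perp$, then Lemma 2(b) gives $\lambda'\in C^*(\Omega_0)$ with $\lambda+\lambda'\in Z$. Hence $\lambda=0$. So $\Omega_1$ is independent for $A|_{X_0}$, and Lemma 3 gives (5).

For any $\lambda\in C^*$, (5) bounds $\|\lambda1_{\Omega_1}\|$ by a fixed multiple of $\|A^*\lambda\|$. The same is then true of $\|A^*(\lambda1_{\Omega_0})\|$. Apply Lemma 2(b) to $-A^*(\lambda1_{\Omega_0})$ and add the resulting multiplier to $\lambda1_{\Omega_0}$. This gives a constant $K_0$ with
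$$\operatorname{dist}(\lambda,Z)\le K_0\|A^*\lambda\|\qquad\forall\lambda\in C^*. \tag{6}$$

*Step 2: a limit in measure of independent sets is independent.* Let $E_n\to E$ in measure, with the $E_n$ independent and $E$ dependent. By Lemma 4, $E$ contains the support $T$ of a nonzero $\nu\in Z$, where $T$ is either a finite union of atoms or as small as we wish. In the first case $T\subseteq E_n$ for large $n$, which is impossible. In the second case Lemma 3 gives a constant $K$ with
$$\|\nu1_{E_n}\|\le K\|A\|\,\|\nu1_{\Omega\setminus E_n}\|\to0,$$
which is also impossible.

*Step 3: sets with small nonatomic part.* Let $\Omega_a$ be the union of the atoms. There are $\eta,K>0$ such that
$$\kappa(A,E)\le K\quad\text{if $E$ is independent and }\mu(E\setminus\Omega_a)\le\eta. \tag{7}$$
Otherwise take independent $E_n$ with $\mu(E_n\setminus\Omega_a)\to0$ and unit vectors $\lambda_n\in C^*(E_n)$ with $A^*\lambda_n\to0$. Along a subsequence, $E_n$ converges in measure to some $E\subseteq\Omega_a$, and $\lambda_n$ converges weakly to an element of $Z\cap C^*(E)$. This element is $0$ by Step 2, contrary to Lemma 3.

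*Step 4: a finite decomposition of $Z$.* Fix an integer $k\ge(1+K\|A\|)^q$. Partition $\Omega\setminus\Omega_a$ into finitely many cells of measure at most $\eta/k$. Let $\mathcal B$ be the finite family of unions of $\Omega_a$ with at most $k$ cells.

Every dependent set has a dependent subset contained in a member of $\mathcal B$. To see this, first use Lemma 4 to pass to a dependent subset whose nonatomic part has measure at most $\eta$. Inside it, choose a nonzero $\nu\in Z$ whose support meets the least number $j$ of cells. If $j\ge1$, one of these cells, say $Q$, satisfies $\|\nu1_Q\|\le j^{-1/q}\|\nu\|$. The set $\operatorname{supp}\nu\setminus Q$ is independent by minimality, so (7) gives
$$\|\nu\|\le(1+K\|A\|)\|\nu1_Q\|.$$
Hence $j\le k$.

Now let $\nu\in Z$. Choose $\nu_B\in Z\cap C^*(B)$, $B\in\mathcal B$, maximizing $\int\sum_B\nu_B\,d\mu$ subject to $\sum_B\nu_B\le\nu$. Put $\rho=\nu-\sum_B\nu_B\in Z$. Each $\rho1_B$ is irreducible, so $B\cap\operatorname{supp}\rho$ is independent by (7) and Lemma 1(c). By the preceding paragraph, $\operatorname{supp}\rho$ is independent. Thus $\rho=0$.

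*Step 5: conclusion.* Let $E$ be independent and $\nu\in Z$. Applying (7) to each $\nu_B1_E$ gives
$$\|\nu1_E\|\le K\|A\|\sum_B\|\nu_B1_{\Omega\setminus E}\|\le K\|A\|\,|\mathcal B|\,\|\nu1_{\Omega\setminus E}\|.$$
For $\lambda\in C^*(E)$ it follows that $\|\lambda\|\le(1+K\|A\|\,|\mathcal B|)\|\lambda-\nu\|$. Together with (6), this bounds $\kappa(A,E)$ independently of $E$. □

*Remark 1.* By Lemma 1, every irreducible $\lambda$ now satisfies $\|\lambda\|\le\kappa(A)\|A^*\lambda\|$. Hence the constants $K_T$ in Lemma 2 can all be taken equal to any positive $K\ge\kappa(A)$.

## 4 Lagrange and Fenchel-Lagrange duality

We return to the nonlinear map $g$ and put $\varphi_b(x)=\|(g(x)-b)^+\|$. The first lemma collects standard arguments on error bounds.

**Lemma 5.** *Let $b$ be feasible and let $V(z)=\{g(z)>b\}\subseteq\Omega$.*

*(a) $V(z)$ is independent for $g'(z)$.*

*(b) Suppose that $D(b)$ meets $B(\bar x,\delta)$ and that $\kappa(g'(z),V(z))\le K$ for all $z\in B(\bar x,3\delta)$, where $K>0$. Then $\operatorname{dist}(\cdot,D(b))\le K\varphi_b$ on $B(\bar x,\delta)$.*

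*(c) If $x\in D(b)$ and $\operatorname{dist}(\cdot,D(b))\le K\varphi_b$ near $x$, then the multiplier rule holds at $(x,b)$.*

**Proof.** (a) For $u\in D(b)$, (1) gives $g'(z)(u-z)<0$ on $V(z)$.

(b) Suppose that $x\in B(\bar x,\delta)$ and $K\varphi_b(x)<d<\operatorname{dist}(x,D(b))$. Then $d<2\delta$. Ekeland's principle gives $z$ with $\|z-x\|\le d$ that minimizes $\varphi_b+(\varphi_b(x)/d)\|\cdot-z\|$. As $z\notin D(b)$, the function $\varphi_b$ has derivative $g'(z)^*\lambda$ at $z$, where
$$\lambda=\big((g(z)-b)^+/\varphi_b(z)\big)^{r-1}$$
is a unit vector in $C^*(V(z))$. Hence $1/K\le\|g'(z)^*\lambda\|\le\varphi_b(x)/d$, a contradiction.

(c) If $p\in N_{D(b)}(x)$, then $x$ is a local minimizer of $K\|p\|\varphi_b-p$. By the chain rule, $\partial\varphi_b(x)$ consists of the functionals $g'(x)^*\lambda$ with $\lambda\in C^*$, $\|\lambda\|\le1$ and $\langle\lambda,g(x)-b\rangle=0$. □

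The next lemma shows that, on a balanced set, directions annihilated by the derivative leave the nonlinear constraints unchanged.

**Lemma 6.** *Let all points of $B(\bar x,\delta)$ be regular, where $0<\delta\le\infty$. Let $T$ be balanced for $A=g'(\bar x)$. Then*
$$g(\bar x+\xi)=g(\bar x)\ \text{ on }T\qquad\text{for all }\xi\in X_T\text{ with }\|\xi\|<\delta/2.$$
*If $\delta=\infty$, then $g(x+\xi)=g(x)$ on $T$ for all $x\in X$ and $\xi\in X_T$.*

**Proof.** Take $\nu\in Z$ with support $T$, and put $D=\{x:g(x)\le g(\bar x)\text{ on }T\}$. The point $\bar x$ minimizes $\langle\nu,g\rangle$ on $X$. Hence every $u\in D$ does too, so $g(u)=g(\bar x)$ on $T$ and $g'(u)^*\nu=0$.

Let $u\in D$ be regular and $p\in N_D(u)$. The multiplier rule for $b=g(u)+1_{\Omega\setminus T}$ gives
$$p=g'(u)^*\lambda\quad\text{with }\lambda\in C^*(T). \tag{8}$$
For $x\in D$, the function $g'(u)(x-u)$ is nonpositive on $T$ by (1), and it is annihilated by $\nu$. It therefore vanishes on $T$. So $p$ is constant on $D$, and in particular $p\in N_D(\bar x)$. Applying (8) at $\bar x$ gives $p\in X_T^\perp$.

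Suppose now that $z=\bar x+\xi\notin D$. Ekeland's principle gives $u\in D$ with $\|u-z\|\le\|\xi\|$ that minimizes $\|\cdot-z\|+\frac12\|\cdot-u\|$ on $D$. The sum rule yields $p\in N_D(u)$ with $\langle p,z-u\rangle\ge\frac12\|z-u\|>0$. But $u\in B(\bar x,\delta)$ is regular, so
$$\langle p,z-u\rangle=\langle p,\xi\rangle+\langle p,\bar x-u\rangle=0,$$
a contradiction.

For the last assertion, recall that a finite continuous convex function that is constant on a line is constant on all parallel lines. Apply this to $\langle\lambda,g\rangle$ for $\lambda\in C^*(T)$. □

**Theorem 1.** *Let $g:X\to L^r(\mu)$ be $C$-convex and continuously differentiable, with $1<r<\infty$ and $\mu$ $\sigma$-finite. The following are equivalent.*

*(i) $(CC_b)$ holds for every feasible $b$.*

*(ii) The multiplier rule holds at every pair $(x,b)$ with $x\in D(b)$.*

*(iii) For every $\bar x$ there are $\delta,K>0$ such that*
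$$\operatorname{dist}(x,D(b))\le K\|(g(x)-b)^+\|$$
*for all $x\in B(\bar x,\delta)$ and all $b$ for which $D(b)$ meets $B(\bar x,\delta)$.*

*(iv) $\kappa(g'(x))<\infty$ for every $x$, and the family of independent sets of $g'(x)$ does not depend on $x$.*

**Proof.** The implication (i)⇒(ii) was noted in Section 2, and (iii)⇒(ii) is Lemma 5(c). Under (iv), the function $\kappa(g'(\cdot))$ is locally bounded by (3). Thus Lemma 5(a),(b) gives (iv)⇒(iii).

(ii)⇒(iv). Proposition 1 gives $\kappa(g'(x))<\infty$. By (3), the set of points at which a given $G$ is independent is open. Since $X$ is connected, it suffices to show that the complement is open too.

Let $T\subseteq G$ be nonnull and balanced for $A=g'(\bar x)$. Let $A'=g'(x)$ satisfy $\|A'-A\|\le1/(2K_T)$. By Lemma 6, both $1_TA$ and $1_TA'$ vanish on $X_T$. Hence (4) gives
$$\operatorname{dist}(\xi,X_T)\le2K_T\|1_T(A'\xi)^+\|\qquad\forall\xi\in X.$$
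If $T$ were independent for $A'$, Lemma 1(a) would give $\xi_n$ with $\|1_T(A'\xi_n+1)^+\|\to0$. The last inequality would then force $1_TA'\xi_n\to0$, which is absurd. So $G$ is dependent at all points near $\bar x$.

(ii)⇒(i). Fix $x_0\in D(b)$ and $p\in X^*$. We prove (2), and may assume that $v=\sup_{D(b)}p$ is finite. Let $\Omega_0,\Omega_1,X_0$ be as in Proposition 1 for $A=g'(x_0)$, and put
$$U=\{x:g(x)\le b\text{ on }\Omega_0\}.$$
Lemma 6 gives $U+X_0=U$. By (5) and (F2), $1_{\Omega_1}b$ is interior to $1_{\Omega_1}g(U)+C(\Omega_1)$. Thus (F3) yields $\lambda_1\in C^*(\Omega_1)$ such that
$$\psi(x):=\langle\lambda_1,g(x)-b\rangle-\langle p,x\rangle\ge-v\qquad\forall x\in U.$$

The function $\phi(x)=\inf_{\xi\in X_0}\psi(x+\xi)$ is convex, locally bounded above everywhere, and at least $-v$ on $U$. It is therefore finite and continuous. By (4), $X/X_0$ is isomorphic to a closed subspace of $Y$, so it is reflexive. By (1) and (4), the closed convex set $U/X_0$ is bounded. Hence $\phi$ attains its minimum on $U$ at some $z$, and there is $p_0\in N_U(z)$ with $-p_0\in\partial\phi(z)$.

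Apply (ii) at $z$ to the right-hand side equal to $b$ on $\Omega_0$ and to $g(z)+1$ on $\Omega_1$. This gives $\lambda_0\in C^*(\Omega_0)$ with $p_0=g'(z)^*\lambda_0$ and $\langle\lambda_0,g(z)-b\rangle=0$. For every $x\in X$,
$$\psi(x)+\langle\lambda_0,g(x)-b\rangle\ge\phi(x)+\langle p_0,x-z\rangle\ge\phi(z)\ge-v.$$
Together with weak duality, this proves (2) with $\lambda=\lambda_0+\lambda_1$. □

The same conditions govern the Fenchel-Lagrange dual.

**Theorem 2.** *The conditions of Theorem 1 hold if and only if*
$$\inf_{x\in D(b)}f(x)=\max_{\lambda\in C^*,\ \beta\in X^*}\big\{-f^*(\beta)-\langle\lambda,g(\cdot)-b\rangle^*(-\beta)\big\}$$
*for every feasible $b$ and every proper convex $f$ that is finite and continuous at some point of $D(b)$. In this case strong Lagrange duality also holds for these problems.*

**Proof.** Fenchel's theorem gives $\inf_{D(b)}f=\max_\beta\{-f^*(\beta)-\sup_{D(b)}(-\beta)\}$. Inserting (2) proves the formula. Conversely, the formula for $f=-p$ is (2). For fixed $\lambda$, the Lagrange dual objective is at least the Fenchel-Lagrange one, which gives the last assertion. □

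*Remark 2.* Differentiability cannot be dropped from Theorem 1, even for $Y=\mathbb R$. In [2] there are closed convex cones $K_1,K_2\subseteq\mathbb R^4$ that have the strong conical hull intersection property but are not boundedly linearly regular. The function $g=\operatorname{dist}(\cdot,K_1)+\operatorname{dist}(\cdot,K_2)$ satisfies $(CC_b)$ for all $b\ge0$, but it has no local error bound at $0$ for $b=0$.

## 5 Necessity of interior point conditions

In this section $\mu$ is nonatomic, except in the first part of Example 1. Lemma 4 then provides arbitrarily small balanced sets inside every dependent set. We show that this is incompatible with any curvature of $g$ on a balanced set.

**Lemma 7.** *Let all points of $B(\bar x,\delta)$ be regular, where $0<\delta\le\infty$. Let $\Omega_0$ be the largest balanced set for $A=g'(\bar x)$. Then*
$$g(\bar x+\xi)=g(\bar x)+A\xi\ \text{ on }\Omega_0\qquad\text{whenever }\|\xi\|<\delta/4.$$

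**Proof.** Fix such a $\xi$ and fix $\varepsilon>0$. Put
$$w=g(\bar x+\xi)-g(\bar x)-A\xi\ge0,\qquad y=1+|A\xi|,\qquad K=1+\kappa(A),\qquad c=1+K\|A\|.$$

Let $T$ be nonnull and balanced. By (4) and Remark 1, there is $\xi'\in\xi+X_T$ with $\|\xi'\|\le2K\|1_Ty\|$. If $\mu(T)$ is small, then $\|2(\xi-\xi')\|<\delta/2$, and Lemma 6 applies to $2(\xi-\xi')$. The point $\bar x+\xi$ is the midpoint of $\bar x+2(\xi-\xi')$ and $\bar x+2\xi'$. Convexity therefore gives
$$0\le w\le\tfrac12\big(g(\bar x+2\xi')-g(\bar x)-2A\xi'\big)\quad\text{on }T.$$
By Fréchet differentiability, there is $\eta>0$ such that $\|1_Tw\|\le\varepsilon\|1_Ty\|$ for every balanced $T$ with $\mu(T)\le\eta$.

For such a nonnull $T$, put $\lambda=1_Ty^{r-1}$. Then $\langle\lambda,y\rangle=\|\lambda\|\,\|1_Ty\|$. Apply Lemma 2(b) and Remark 1 to $-A^*\lambda$. We obtain $\nu\in Z\cap C^*(T)$ with $\nu\ge\lambda$ and $\|\nu\|\le c\|\lambda\|$. Hence
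$$\langle\nu,w\rangle\le c\varepsilon\langle\lambda,y\rangle<2c\varepsilon\langle\nu,y\rangle. \tag{9}$$

Consider the closed convex cone $Z_\varepsilon=\{\nu\in Z:\langle\nu,w\rangle\le2c\varepsilon\langle\nu,y\rangle\}$. We claim that it equals $Z$. Given $\nu_0\in Z$, choose $\nu_1\in Z_\varepsilon$ below $\nu_0$ with maximal integral, and put $\rho=\nu_0-\nu_1\in Z$.

Suppose $\rho\ne0$. By Lemma 4, its support contains a nonnull balanced $T$ with $\mu(T)\le\eta$. Take $\nu\in Z\cap C^*(T)$ satisfying (9). Then $\min(\nu,n\rho)\to\nu$ in norm. By Lemma 1(b) and Remark 1, we can write
$$\min(\nu,n\rho)=\nu^{(n)}+\lambda_n,\qquad\nu^{(n)}\in Z,\quad\lambda_n\ge0,\quad\|\lambda_n\|\le K\|A^*\min(\nu,n\rho)\|\to0.$$
Thus $\nu^{(n)}\to\nu$. Since (9) is strict, $\nu^{(n)}$ is a nonzero element of $Z_\varepsilon$ for large $n$. But $\nu_1+\nu^{(n)}/n\le\nu_0$, contrary to the choice of $\nu_1$. This proves the claim.

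Take $\nu_0\in Z$ with support $\Omega_0$ and let $\varepsilon\to0$. We get $\langle\nu_0,w\rangle=0$, so $w=0$ on $\Omega_0$. □

We can now treat a single problem and its small perturbations. The sets $G$ in (c) below index the constraints that a small change of the right-hand side can make active.

**Theorem 3.** *Let $\mu$ be nonatomic, $\bar x\in D(\bar b)$, $s=\bar b-g(\bar x)$ and $A=g'(\bar x)$. The following are equivalent.*

*(a) There is $\delta>0$ such that the multiplier rule holds at $(x,b)$ whenever $b\in B(\bar b,\delta)$ and $x\in D(b)\cap B(\bar x,\delta)$.*

*(b) There are $\delta,K>0$ such that $\operatorname{dist}(\cdot,D(b))\le K\varphi_b$ on $B(\bar x,\delta)$ for every $b\in B(\bar b,\delta)$ for which $D(b)$ meets $B(\bar x,\delta)$.*

*(c) There are $\delta,\eta,K>0$ such that the following holds for every $G$ with $\|1_Gs\|\le\eta$. If $G$ is independent for $A$, then $\kappa(A,G)\le K$. If $G$ is balanced for $A$, then $1_Gg$ is affine on $B(\bar x,\delta)$.*

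**Proof.** (a)⇒(c). Choose $0<\delta_1\le\delta$ such that $\|g(x)-g(\bar x)\|<\delta/3$ on $B(\bar x,\delta_1)$. Let $\|1_Gs\|\le\delta/3$. We show that every $x\in B(\bar x,\delta_1)$ is regular for $1_Gg$.

Given $b'\ge1_Gg(x)$, put
$$b=\min(b',g(x)+\delta/3)\ \text{ on }G,\qquad b=\max(\bar b,g(x)+\delta/3)\ \text{ off }G.$$
Then $|b-\bar b|\le1_Gs+|g(x)-g(\bar x)|+\delta/3$, so $\|b-\bar b\|<\delta$. Also $x\in D(b)\subseteq\{z:1_Gg(z)\le b'\}$. Any multiplier at $(x,b)$ is supported in $G\cap\{b'=g(x)\}$. This proves regularity.

If $G$ is balanced for $A$, Lemma 7 applied to $1_Gg$ shows that this map is affine on $B(\bar x,\delta_1/4)$. In all cases, Proposition 1 gives $\kappa(1_GA)<\infty$.

If no suitable $\eta$ and $K$ existed, there would be independent sets $G_n$ with $\|1_{G_n}s\|\le2^{-n}\delta/3$ and $\kappa(A,G_n)>n$. Their union $G$ would satisfy $\|1_Gs\|\le\delta/3$ and $\kappa(1_GA)=\infty$, a contradiction.

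(c)⇒(b). Let $b$ be feasible and close to $\bar b$, and let $z$ be close to $\bar x$. On $G=\{g(z)>b\}$ we have
$$0\le s\le|\bar b-b|+|g(z)-g(\bar x)|,$$
so $\|1_Gs\|\le\eta$. If $T\subseteq G$ is balanced for $A$, then (c) gives $1_Tg'(z)=1_TA$. Thus $T$ is balanced for $g'(z)$, and it is null by Lemma 5(a). Hence $G$ is independent for $A$, and (3) gives $\kappa(g'(z),G)\le2K$. Now apply Lemma 5(b).

(b)⇒(a) is Lemma 5(c). □

We call $g$ *nowhere affine* if there are no nonnull $G\subseteq\Omega$ and ball in $X$ such that $1_Gg$ is affine on that ball.

**Theorem 4.** *Let $\mu$ be nonatomic and $\sigma$-finite, and let $1<r<\infty$. Let $g:X\to L^r(\mu)$ be $C$-convex, continuously differentiable and nowhere affine. For feasible $\bar b$, the following are equivalent.*

*(i) $(CC_b)$ holds for all feasible $b$ in a neighborhood of $\bar b$.*

*(ii) For some $\bar x\in D(\bar b)$, the multiplier rule holds at all $(x,b)$ near $(\bar x,\bar b)$ with $x\in D(b)$.*

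*(iii) $\bar b\in\operatorname{int}(g(X)+C)$.*

**Proof.** The implication (iii)⇒(i) follows from (F3), and (i)⇒(ii) is immediate.

Assume (ii), and use the notation of Theorem 3(c). As $g$ is nowhere affine, every $G$ with $\|1_Gs\|\le\eta$ is independent and satisfies $\kappa(A,G)\le K$. We claim that, for some constant $c$,
$$\|\lambda\|\le c\big(\|A^*\lambda\|+\langle\lambda,s\rangle\big)\qquad\forall\lambda\in C^*. \tag{10}$$
Otherwise there are unit vectors $\lambda_n\in C^*$ with $A^*\lambda_n\to0$ and $\langle\lambda_n,s\rangle\to0$. Fix $\theta>0$ with $(1+K\|A\|)\theta<1$, and put $G_n=\{\lambda_n\ge\theta\}$. Then $\int_{G_n}s\,d\mu\to0$, so $\|1_{G_n}s\|\to0$ by dominated convergence. For large $n$,
$$1-\theta\le\|\lambda_n1_{G_n}\|\le K\big(\|A^*\lambda_n\|+\|A\|\theta\big),$$
which contradicts the choice of $\theta$.

By (10), (F2) applies to $h(x,t)=g(x)-ts$ at $(\bar x,0)$. For every small $y\in Y$ there are therefore $x$ and $t\le1$ with
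$$g(x)\le g(\bar x)+ts+y\le\bar b+y.$$
This proves (iii). □

If affine constraints are present, we obtain the converse of the refined Slater theorem.

**Theorem 5.** *Let $\mu$ be nonatomic. The conditions of Theorem 1 hold if and only if there is a partition $\Omega=\Omega_0\cup\Omega_1$ with the following properties.*

*(a) $1_{\Omega_0}g$ is affine, and its linear part $A_0$ satisfies Hoffman's bound: for some $K$,*
$$\operatorname{dist}(x,\{z:A_0z\le b\})\le K\|(A_0x-b)^+\|\qquad\forall x\in X,\ b\in A_0(X)+C.$$

*(b) For every $x$, the point $1_{\Omega_1}g(x)$ is interior to $1_{\Omega_1}g(x+\ker A_0)+C(\Omega_1)$ in $Y(\Omega_1)$.*

**Proof.** Suppose that all points are regular. Let $\Omega_0(x)$ be the largest balanced set for $g'(x)$. By Lemma 7, $1_{\Omega_0(x)}g$ is affine on $X$. Hence $\Omega_0(x)$ is balanced at every point, so it is a set $\Omega_0$ that does not depend on $x$. We have $\kappa(A_0)\le\kappa(g'(0))<\infty$. Lemma 5, applied to $A_0$ with arbitrarily large $\delta$, gives (a). Property (b) follows from (5) and (F2).

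Conversely, let $x\in D(b)$ and $p\in N_{D(b)}(x)$. The set $U=\{z:g(z)\le b\text{ on }\Omega_0\}$ contains $x+\ker A_0$. By (b) and (F3), there is $\lambda_1\in C^*(\Omega_1)$ with
$$\langle\lambda_1,g(x)-b\rangle=0,\qquad p-g'(x)^*\lambda_1\in N_U(x).$$
By (a) and Lemma 5(c), the last functional equals $g'(x)^*\lambda_0$ for some $\lambda_0\in C^*(\Omega_0)$ with $\langle\lambda_0,g(x)-b\rangle=0$. Thus the multiplier rule holds at $(x,b)$. □

*Remark 3.* Pure state constraints typically have a compact derivative. If $A=g'(\bar x)$ is compact and $\mu$ is nonatomic, then $\kappa(A,G)=\infty$ for every nonnull $G$. Condition (c) of Theorem 3 then forces $A=0$, and hence forces $g$ to be constant near $\bar x$. Apart from this case, the multiplier rule fails at pairs arbitrarily close to $(\bar x,\bar b)$.

The following example shows that three of the hypotheses in Theorem 4 are needed.

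*Example 1.* Let $\gamma_\pm(t)=\pm t+\frac12\sqrt{1+t^2}$. These functions are strictly convex, with $\gamma_+'\in(\frac12,\frac32)$ and $\gamma_-'\in(-\frac32,-\frac12)$.

*Atoms.* The map $g=(\gamma_+,\gamma_-):\mathbb R\to\mathbb R^2$ is nowhere affine and satisfies Theorem 1(iv). Thus $(CC_b)$ holds for all feasible $b$. Nevertheless, $g(0)$ is a boundary point of $g(\mathbb R)+\mathbb R^2_+$, because $\gamma_++\gamma_-\ge1$ with equality at $0$.

*Gâteaux differentiability.* Let $g(x)=(\gamma_+\circ x,\gamma_-\circ x)$ for $x\in L^r(0,1)$. This map is convex, Lipschitz, Gâteaux differentiable and nowhere affine. Each nonempty $D(b)$ is an order interval, and $\operatorname{dist}(\cdot,D(b))\le2\varphi_b$. Exact penalization gives (2) for all feasible $b$. However, all feasible $b=(b_1,b_2)$ satisfy $b_1+b_2\ge1$, so none is an interior point.

*A single right-hand side.* Let $g(x)=\gamma_+(x)1_\Omega$ for $x\in\mathbb R$, and $\bar b=1_\Omega$. The scalar Slater theorem gives $(CC_{\bar b})$, with constant multipliers. Yet $g(\mathbb R)+C$ consists of the functions that are bounded below, and it has empty interior. □

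## 6 Conclusions

For continuously differentiable convex constraints in $L^r(\mu)$, $1<r<\infty$, stable strong duality for all feasible right-hand sides is equivalent to the multiplier rule for all data and to a local error bound uniform in the right-hand side. When $\mu$ is nonatomic, the only degeneracy compatible with this property is affine. If the constraints are also nowhere affine, a closedness condition that survives small feasible changes of the right-hand side coincides with Robinson's interior point condition. We have not treated $r=1$, $r=\infty$, or an additional geometric constraint set.

## 7 Appendix: constraints in $C[0,1]$

Theorem 1 is not a general uniform boundedness principle for ordered Banach spaces. The following linear system in $C[0,1]$ satisfies (i), with measures as multipliers, but not (iii).

Let $L$ be the Cantor set and $\sigma$ the Cantor function, so that $\sigma(L)=[0,1]$. Put
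$$X=\{x\in C[0,1]:x|_L=0\},\qquad Ax=x-\tfrac12\,x\circ\sigma-\tfrac14\int_0^1x(t)\,dt.$$
Then $\max(x-\frac12x\circ\sigma)\ge\frac12\|x\|$. If $\|x\|=\max x$, this follows by evaluating at a maximizer of $x$. If $\|x\|=-\min x$, evaluate at a point of $L$ that $\sigma$ maps to a minimizer. Consequently $\max Ax\ge\frac14\|x\|$. This is a global error bound for $b=0$, so (2) holds there.

If $0\ne b\ge0$, choose a nonzero $x\ge0$ whose support lies in $\{b>0\}\setminus L$. Off this support, $Ax\le-\frac14\int x<0$. Thus $A(\varepsilon x)<b$ everywhere for small $\varepsilon>0$, and Slater's condition holds. Every feasible right-hand side reduces to a nonnegative one by translation. Hence (i) holds.

Suppose that (iii) held. By homogeneity, there would be $K$ such that every feasible $b$ admits a solution of norm at most $K\|(-b)^+\|$. Let $J$ be an open interval disjoint from $L$. The preceding construction gives $x$ with $Ax\le-1$ off $J$. Taking $b=\max(Ax,-1)$, we obtain $x_J$ with $\|x_J\|\le K$ and $Ax_J\le-1$ off $J$.

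No $Ax$ is strictly negative everywhere, so some probability measure $\nu$ annihilates $A(X)$. Then
$$0=\int Ax_J\,d\nu\le-1+(1+K\|A\|)\,\nu(J).$$
This is false when $\nu(J)$ is small enough, and such intervals $J$ exist.
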